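# Revisiting Reversibility in Log-Linear Learning: One-Way Moves, Landmarks and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Marden and Shamma showed that binary log-linear learning selects the potential maximizers of a potential game with constrained action sets, provided that every move can be undone in one step. This *reversibility* assumption excludes one-way roads and vehicles with a turning radius. We determine when it can be dropped, that is, when a player with one-way moves has some local rule that preserves the selection. The rules considered are regular perturbed processes with finitely many internal states. The answer depends on what the player knows about her payoffs in advance. If she knows nothing, and sees only the payoffs of her available actions, then a rule exists if and only if her two-way moves already connect her action set, whatever the size of her memory. If she knows a bound on her payoff differences, then a memoryless rule exists if and only if her action set can be connected by successively adding cycles whose new moves start in sight of a common *landmark*. This can hold without a single two-way move. With the same bound and one bit of memory, a rule always exists. We give the characterizations for arbitrary fields of view. We also prove that whenever prior knowledge is needed, every rule suffers an exponential slowdown, and we find its exact exponent for payoffs in a known interval.

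## 1 Introduction

In a potential game, log-linear learning concentrates on the potential maximizers as its noise vanishes [1]. This makes it attractive for distributed control, where the potential can be designed to equal the system's objective [10]. A mobile agent, however, can only choose among actions near her current one. Marden and Shamma [11] showed that the logit rule then fails, and that *binary* log-linear learning succeeds under two assumptions:

(i) Every action can be reached from every other by a sequence of moves.

(ii) Whenever a player can move from $v$ to $w$, she can move from $w$ to $v$. We call this *reversibility*.

Assumption (i) is plainly needed. Assumption (ii) is what allows paths to be reversed in the resistance tree argument, and it is retained in the later work on constrained action sets that we know of, such as [3, 6, 8, 12]. Yet it fails for a vehicle whose action includes its heading and which cannot back up.

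We ask for which constraints a player has *some* local rule under which the conclusion of [11] survives. The answer involves two combinatorial properties of her moves and her field of view, which we call being *surveyable* (Section 4) and being *anchored* (Section 5). The table shows when such a rule exists.

| Known in advance about her payoffs | No memory | Finite memory |
|---|---|---|
| Nothing | iff surveyable | iff surveyable |
| A bound on their differences | iff anchored | always, with one bit |
| An interval containing them | always | always |

In the setting of [11], a player sees the payoffs of her available actions only. There, surveyable means that the two-way moves connect the action set, so assumption (ii) is essentially necessary for a rule that is not tuned to the payoffs. Being anchored is strictly weaker. The rule that exploits it compares the current payoff with that of a landmark, which need not be the destination of the move.

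The last row of the table is easy. It suffices to wait at each action for a time exponential in its payoff, as in Bouchaud's trap model [2] and the related exponential protocols in [13]. This is very slow, even on nearly flat payoffs. We prove that on such payoffs no finite-memory rule is faster, beyond a constant factor, unless the action set is surveyable (Corollary 4.2).

The closest earlier work on one-way moves concerns a single decision maker. Hajek [7] analyzed simulated annealing on directed graphs under *weak reversibility*, which is a joint condition on the graph and the objective. Here the rule must work for every objective, and other players may change that objective at any moment. Lee, Kang and Eun [9] sample on directed graphs by relocating to previously visited vertices, which a constrained player cannot do.

Our constructions are verified with a known balance criterion [4, 7, 14]. Our impossibility proofs use a second player, who follows binary log-linear learning, to measure the first player's rare behavior and to close the way back behind her.

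Section 2 gives the model, and Section 3 develops these two tools. Section 4 treats the first row of the table and the slowdown. Sections 5 and 6 treat the second row. Section 7 concludes.

## 2 Setup

### 2.1 Potential Games with Constrained Action Sets

There are finitely many players. Player $i$ has a finite action set $\mathcal A_i$ and a utility $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. The game has *potential* $\phi$ if, for every $i$, the difference $U_i(a)-\phi(a)$ does not depend on $a_i$.

When discussing one player we drop her index. We write $V$ for her action set and $u=U_i(\cdot,a_{-i})\in\mathbb R^V$ for her current *payoff vector*. Each action $v$ comes with two sets,
$$v\in C(v)\subseteq S(v)\subseteq V.$$
From $v$ she can choose any action in $C(v)$, and she can evaluate $u_s$ for every $s\in S(v)$. We say that $v$ *sees* the actions in $S(v)$. The setting of [11] is $S=C$.

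A *move* is a pair $(v,w)$ with $w\in C(v)\setminus\{v\}$. It is *two-way* if $(w,v)$ is also a move. Cycles are always directed. A set of moves *connects* $V$ if it contains a directed path from every action to every other. We assume throughout that the set of all moves connects $V$.

### 2.2 Local Rules

Let $\tau>0$ be the temperature and put $\epsilon=e^{-1/\tau}$. The symbols $O,\Omega,\Theta$ refer to $\epsilon\to0$ with everything else fixed.

**Definition 2.1 (Local Rule)** *A local rule on a class $\mathcal U\subseteq\mathbb R^V$ consists of a finite set $Z$ of internal states, each labeled by an action, and transition matrices $p^\epsilon_u$ on $Z$ for $u\in\mathcal U$, such that:*

1. *From a state labeled $v$, only states with labels in $C(v)$ can be entered, and the probabilities depend on $u$ only through its restriction to $S(v)$.*
2. *Each off-diagonal entry $p_u^\epsilon(z,z')$ is either identically zero or $\Theta(\epsilon^{r_u(z,z')})$ for some resistance $r_u(z,z')\ge0$.*
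3. *Each $p^\epsilon_u$ has a single recurrent class.*

*The rule is memoryless if $Z=V$.*

The dependence on $u$ is otherwise arbitrary. It need not be continuous, and it may involve payoff levels as well as differences.

In each period one player is drawn uniformly and updates her internal state by her rule. A joint state is *stochastically stable* if its stationary probability does not tend to zero with $\epsilon$.

For $R>0$ and $\ell\in\mathbb R$, the three rows of the table correspond to the classes
$$\mathbb R^V,\qquad \mathcal U_R=\{u:\max u-\min u\le R\},\qquad [\ell,\ell+R]^V.$$

## 3 Binary Log-Linear Learning

Under binary log-linear learning, a player at $v$ draws $w$ uniformly from $C(v)$ and adopts it with probability $\epsilon^{-u_w}/(\epsilon^{-u_v}+\epsilon^{-u_w})$. The move has resistance $\max\{u_v-u_w,0\}$. We call a player *standard* if all her moves are two-way and she uses this rule. Theorem 5.1 of [11] states that if all players in a potential game are standard, then the stochastically stable profiles are exactly the potential maximizers.

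The least one can ask of an extension is that it tolerate one nonstandard player.

**Definition 3.1 (Selective Rule)** *A local rule is selective on $\mathcal U$ if only potential maximizers are stochastically stable in every potential game in which one player uses the rule, her payoff vectors lie in $\mathcal U$, and all other players are standard.*

The payoffs of the standard players are unrestricted, as in [11]. Our impossibility results use this definition with two players. Our constructions give more: any number of players may use them at once, and every potential maximizer is stochastically stable.

### 3.1 A Counterexample

Let a single player move around a one-way triangle whose actions pay $3,2,0$ in that order. Under binary log-linear learning, the resistances of leaving these actions are $1,2,0$. She visits each once per lap, so she spends almost all her time at the action that pays $2$.

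### 3.2 Background on Resistance Trees

Consider a finite chain with a single recurrent class whose nonzero transition probabilities between distinct states are $\Theta(\epsilon^{r(x,y)})$. By the Markov chain tree formula [5, 15], the stationary probability $\mu(x)$ is proportional to the total weight of the spanning trees directed toward $x$. The weight of a tree is the product of its transition probabilities. Hence $\mu(x)$ is either zero or $\Theta(\epsilon^{W(x)})$, and $x$ is stochastically stable exactly when $W(x)=0$.

The *flux* of a transition $x\to y$ is $\mu(x)$ times its probability. The flux into any set of states equals the flux out of it.

The next lemma is a form of the order balance equations of [4]; see also [7, 14]. We include its short proof.

**Lemma 3.1** *Suppose that the chain is irreducible, and let $E$ be a real function on its states. Call $E(x)+r(x,y)$ the height of the transition $x\to y$. Then $W-E$ is constant if and only if every transition lies on a cycle of transitions none of which is higher than it.*

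**Proof:** Put $g=W-E$. A transition of height $h$ out of $x$ has flux $\Theta(\epsilon^{g(x)+h})$.

Suppose that $g$ is constant and that $x\to y$ has height $h$. Let $X$ be the set of states reachable from $y$ by transitions of height at most $h$. Every transition leaving $X$ is higher than $h$. If $x\notin X$, the flux into $X$ would exceed the flux out for small $\epsilon$. So $x\in X$, which gives the cycle.

Conversely, assume the cycle condition, and suppose that the set $X$ of minimizers of $g$ is not the whole state space. A cycle that enters $X$ also leaves it, and vice versa. So the lowest transition entering $X$ and the lowest one leaving $X$ have the same height $h$. The flux out of $X$ is then $\Theta(\epsilon^{\min g+h})$, while the flux into $X$ is of smaller order. This is a contradiction. □

### 3.3 Balanced Rules

For a memoryless rule, define the *height* of a move by
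$$H_u(v,w)=r_u(v,w)-u_v,$$
with $H_u(v,w)=\infty$ if the move has probability zero. Call the rule *balanced* if two conditions hold:

- The set of moves that it uses does not depend on $u$ and connects $V$.
- For every $u\in\mathcal U$, each used move lies on a cycle of moves none of which is higher than it.

**Proposition 3.1** *If every player in a potential game uses a balanced rule, then $\mu(a)=\Theta(\epsilon^{\max\phi-\phi(a)})$. In particular, the stochastically stable profiles are exactly the potential maximizers.*

**Proof:** The joint chain is irreducible. Take $E=-\phi$. For fixed $a_{-i}$, the heights of player $i$'s transitions differ from the heights $H_u$ by a common constant. So Lemma 3.1 applies. □

A standard player's rule is balanced, because a move and its reverse both have height $-\min\{u_v,u_w\}$. Consequently every balanced rule is selective.

On $[\ell,\ell+R]^V$, consider the *waiting rule*, which makes each move $(v,w)$ with probability $\epsilon^{u_v-\ell}/|C(v)|$. Here and below, the player stays where she is with the remaining probability. All moves have height $-\ell$, so the rule is balanced. This proves the last row of the table.

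### 3.4 Test Games

Fix a local rule for player 1 on $[\ell,\ell+R]^V$. In a *test game*, player 2 is standard and has actions $0,1,\dots,L$, called *columns*. Her moves join consecutive columns. Column $j$ carries a payoff vector $u^j\in[\ell,\ell+R]^V$ and an *offset* $d_j\in\mathbb R$, and
$$U_1(v,j)=u^j_v,\qquad U_2(v,j)=\phi(v,j)=u^j_v+d_j.$$
This is a potential game. Its chain has a single recurrent class, since player 2 can always reach column $0$, after which player 1 alone may be drawn. The case $L=0$ describes player 1 playing alone, at half speed.

We first check that appending columns behind a high barrier barely disturbs the old ones.

**Lemma 3.2** *For every test game, with stationary distribution $\mu$, there is a constant $\gamma$ with the following property. Append columns so that every transition from column $L$ to column $L+1$ has resistance at least $K>\gamma$. Then the new stationary distribution $\mu'$ satisfies, for every old state $x$,*
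$$\mu'(x\mid\text{old columns})=\Theta(\mu(x))+O(\epsilon^{K-\gamma}),$$
*where the second term is nonnegative.*

**Proof:** The conditional distribution is stationary for the new chain watched only while it is in the old columns. Each off-diagonal transition probability of the watched chain is within a constant factor of the old one, plus a nonnegative term $O(\epsilon^K)$ from excursions. The same therefore holds for the total weight of the trees directed toward $x$. Choose $\gamma$ so that the total weight of all rooted trees of the old chain is $\Theta(\epsilon^\gamma)$, and normalize. □

Selectivity is a statement about the most likely states. The next lemma shows that it also determines the order of the rare ones.

**Lemma 3.3** *Suppose that the rule is selective on $[\ell,\ell+R]^V$. In every test game, each profile $(v,L)$ has stationary probability $\Theta(\epsilon^{\max\phi-\phi(v,L)})$.*

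**Proof:** Let $\Phi=\max\phi$. Write the probability of $(w,L)$ as $\Theta(\epsilon^{\Phi-\phi(w,L)+\delta(w)})$, with $\delta(w)=\infty$ if it is zero. Column $L$ has positive probability, so some $\delta(w)$ is finite. Fix $v$ and put
$$\theta=\min_w\big(\delta(w)+R\,\mathbf 1_{w\ne v}\big).$$
For $c\ne0$ and large $K$, append two columns with potentials
$$\phi(w,L+1)=\Phi-K-R\,\mathbf 1_{w\ne v},\qquad \phi(w,L+2)=\Phi+c-R\,\mathbf 1_{w\ne v}.$$
Suitable offsets keep player 1's payoffs in $[\ell,\ell+R]$.

By Lemma 3.2, the flux from column $L$ to column $L+1$ is $\mu'(\text{old})\,\Theta(\epsilon^{K+\theta})$. Indeed, the error term in that lemma contributes with exponent at least $2K$ minus a constant, which is negligible for large $K$. The flux from column $L+2$ to column $L+1$ is $\mu'(\text{column }L+2)\,\Theta(\epsilon^{K+c})$.

Each of these fluxes equals the flux in the opposite direction, because the columns form a line. Both opposite fluxes are $\Theta(\mu'(\text{column }L+1))$, because player 2 leaves that column in either direction with zero resistance. Therefore
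$$\frac{\mu'(\text{column }L+2)}{\mu'(\text{old})}=\Theta(\epsilon^{\theta-c}).$$

If $c>0$, all potential maximizers lie in column $L+2$, so $\theta<c$. If $c<0$, they all lie in the old columns, so $\theta>c$. Thus $\theta=0$ for every choice of $v$. This gives $\delta\ge0$ everywhere, and then $\delta(v)=0$ for every $v$. □

## 4 Revisiting Reversibility

### 4.1 Safe Moves

A player with no bound on her payoffs must allow for any unseen action being arbitrarily bad. She should then make a move only if she can see a way back that she would be willing to take. The following definition, by recursion on $|T|$, makes this precise.

**Definition 4.1 (Surveyable Action Set)** *Let $T\subseteq V$. A move is $T$-safe if it lies on a cycle within $T$ each of whose moves either*

- *starts at an action that sees all of $T$, or*
- *is $T'$-safe for some proper subset $T'$ of $T$.*

*A move is safe if it is $T$-safe for some $T$. The action set is surveyable if the safe moves connect $V$.*

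All moves of the cycle in this definition are $T$-safe, so the safe moves form a union of cycles. A two-way move $(v,w)$ is $\{v,w\}$-safe.

**Theorem 4.1** *The following are equivalent:*

1. *Some local rule is selective on $\mathbb R^V$.*
2. *Some memoryless rule that depends only on payoff differences is balanced on $\mathbb R^V$.*
3. *The action set is surveyable.*

**Corollary 4.1** *Suppose that $S=C$. Some local rule is selective on $\mathbb R^V$ if and only if the two-way moves connect $V$.*

**Proof:** Two-way moves are safe. It remains to show, by induction on $|T|$, that the ends of a $T$-safe move $(v,w)$ are joined by two-way moves. We may assume that it is not safe for a smaller set, so $v$ sees all of $T$.

Follow its cycle from $w$ up to the first action $v'$ that sees all of $T$, possibly $w$ or $v$. The moves traversed are safe for smaller sets, so two-way moves join $w$ to $v'$. Finally, $v$ and $v'$ see each other. Since $S=C$, they are equal or joined by a two-way move. □

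We will deduce the necessity in Theorem 4.1 from a quantitative statement.

### 4.2 The Price of an Unsafe Move

**Theorem 4.2** *Consider any local rule that is selective on $[\ell,\ell+R]^V$. When the player plays alone with payoff vector $u$, every move that is not safe has stationary frequency $O(\epsilon^{\max u-\ell})$.*

The waiting rule makes every move with frequency $\Theta(\epsilon^{\max u-\ell})$, so the bound is sharp.

For the proof, shift all payoffs so that $\ell=0$. Consider a test game whose last column has payoff vector $u$ and offset $d$, and let $\Phi=\max\phi$. The *support* of the game is $T=\{v:u_v>0\}$. Call a move of player 1 *frequent* if its total flux within the last column is not $O(\epsilon^{\Phi-d})$.

By Lemma 3.3, an action outside $T$ has probability $\Theta(\epsilon^{\Phi-d})$ in the last column. The flux of a move is at most the probability of either of its ends. Hence both ends of a frequent move lie in $T$.

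**Lemma 4.1** *Let $(v,w)$ be frequent in a test game with last payoff vector $u$, and let $u'\in[0,R]^V$ agree with $u$ on $S(v)$. Then there is a test game with last payoff vector $u'$ in which $(v,w)$ lies on a cycle of frequent moves.*

**Proof:** Append two columns, both with offset $d'=d-K$, where $K>R$ is large. Column $L+1$ is a gate: it pays $u_v$ at $v$ and $0$ elsewhere. Column $L+2$ has payoff vector $u'$.

The value of $\Phi$ is unchanged, and all potential maximizers lie in the old columns. So the probability of the old columns tends to one. Every transition from column $L$ to the gate has resistance at least $K$. By Lemma 3.2, each old state keeps at least a constant fraction of its former probability.

Choose internal states $z,z'$, labeled $v,w$, such that the flux of $z\to z'$ in column $L$ was $\Theta(\epsilon^f)$ with $f<\Phi-d$. From $(z,L)$, player 2 reaches $(z,L+2)$ in two steps, of resistances $K$ and $0$. The probability of $z\to z'$ is the same under $u'$ as under $u$. Its flux in the new last column is therefore $\Omega(\epsilon^{f+K})$. Since $f+K<\Phi-d'$, the move $(v,w)$ is frequent in the new game.

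Let $X$ be the set of actions reachable from $w$ by frequent moves of the new game, and suppose that $v\notin X$. Consider the states in the last column whose labels lie in $X$. The flux into this set is not $O(\epsilon^{\Phi-d'})$, because of the move $(v,w)$. There are two ways to leave the set:

- Player 1 makes a move that is not frequent. This has flux $O(\epsilon^{\Phi-d'})$.
- Player 2 enters the gate while player 1 is at some $x\ne v$. By Lemma 3.3, this has flux $\Theta(\epsilon^{\Phi-d'-u'_x}\cdot\epsilon^{u'_x})=\Theta(\epsilon^{\Phi-d'})$.

The flux in would exceed the flux out. Hence $v\in X$. □

**Proof of Theorem 4.2:** We show by induction on $|T|$ that, in every test game with support $T$, every frequent move is $T$-safe. If $T$ is empty, there are no frequent moves.

Let $e$ be frequent. By Lemma 4.1 with $u'=u$, it lies on a cycle of frequent moves in another test game with the same last payoff vector. This cycle lies within $T$.

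Consider a move $e'$ of the cycle whose starting action does not see some $s\in T$. Apply Lemma 4.1 to $e'$, with $u'$ obtained from $u$ by setting the payoff of $s$ to zero. Then $e'$ is frequent in a test game with support $T\setminus\{s\}$, so it is $(T\setminus\{s\})$-safe by induction. Thus the cycle satisfies Definition 4.1, and $e$ is $T$-safe.

Finally, take $L=0$ and $d=0$. Then $\Phi-d=\max u$, and a move that is not safe is not frequent. □

**Proof of Theorem 4.1:** Statement 2 implies statement 1 by Proposition 3.1.

Assume statement 1, and let the player play alone with $u=0$. The rule is selective on $[-R,0]^V$ for every $R$. By Theorem 4.2, a move that is not safe has frequency $O(\epsilon^R)$ for every $R$. Its frequency is therefore zero. By Lemma 3.3, every action occurs in the single recurrent class. So the safe moves connect $V$.

Assume statement 3. For a safe move $e=(v,w)$, define
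$$b_e(u)=\max\Big\{\min_{s\in T}u_s:\ e\text{ is }T\text{-safe}\Big\}.$$
The *cautious rule* uses only safe moves, and makes $e$ with probability
$$\frac{1}{|C(v)|}\,\epsilon^{\,u_v-b_e(u)}.$$
The exponent is nonnegative and depends only on payoff differences. The maximum defining $b_e$ is attained at a minimal set $T$ for which $e$ is $T$-safe. By Definition 4.1, $v$ sees all of such a set, so the rule is local.

The height of $e$ is $-b_e(u)$. If $T$ attains the maximum, then $e$ lies on a cycle of $T$-safe moves. Each of them has height at most $-\min_{s\in T}u_s=-b_e(u)$. So the rule is balanced. □

Theorem 4.2 also shows that knowing the payoff interval does not remove the cost of one-way moves.

**Corollary 4.2** *Let $0<\eta<R$. Suppose that the player plays alone, that one action pays $\ell+R$, and that all others pay $\ell+R-\eta$. Consider the expected time to reach the best action from the worst initial state.*

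1. *If the action set is surveyable, this time is $O(1)$ under the cautious rule.*
2. *Otherwise it is $\Omega(e^{(R-\eta)/\tau})$ under every local rule that is selective on $[\ell,\ell+R]^V$. The waiting rule attains this order.*

**Proof:** Until the best action is reached, the cautious rule makes each safe move with resistance $0$, and the waiting rule makes each move with resistance $R-\eta$. This gives both upper bounds.

If the action set is not surveyable, then $V$ splits into at least two components with no safe moves between them. Let $X$ be the set of internal states labeled in a component that misses the best action. Lemma 3.3 gives $\mu(X)=\Theta(\epsilon^\eta)$, and Theorem 4.2 bounds the flux out of $X$ by $O(\epsilon^R)$. Started from $\mu$ conditioned on $X$, the player therefore leaves $X$ within $t$ periods with probability at most $t\cdot O(\epsilon^{R-\eta})$. □

## 5 Landmarks

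Suppose now that the player knows a bound $R$ on the effect of her own choice, but not the level of her payoffs. This is the situation of an agent in a large team whose utility is the team's objective. The waiting rule is unavailable to her, because it needs the reference level $\ell$. She can, however, use the payoff of a visible action as a reference.

### 5.1 Anchored Action Sets

**Definition 5.1 (Anchored Action Set)** *An anchored sequence is a list of cycles $\Gamma_1,\dots,\Gamma_J$ and actions $s_1,\dots,s_J$, called landmarks, such that every move of $\Gamma_j$ that is not on an earlier cycle starts at an action that sees $s_j$. The action set is anchored if the moves of some anchored sequence connect $V$.*

Two anchored sequences can be concatenated. So there is a largest set $\mathcal M$ of moves covered by an anchored sequence, and the action set is anchored exactly when $\mathcal M$ connects $V$.

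The set $\mathcal M$ can be computed in polynomial time. Start from the empty set. For each $s$ in turn, form the graph of the moves collected so far together with the moves that start in sight of $s$, and collect every move that lies on a cycle of this graph. Repeat until nothing changes.

**Theorem 5.1** *For every $R>0$, the following are equivalent:*

1. *Some memoryless local rule is selective on $\mathcal U_R$.*
2. *Some memoryless rule that depends only on payoff differences is balanced on $\mathcal U_R$.*
3. *The action set is anchored.*

**Proof:** Statement 2 implies statement 1 by Proposition 3.1.

Assume statement 3, and fix an anchored sequence whose moves connect $V$. The *landmark rule* uses only these moves. If $(v,w)$ first appears in $\Gamma_j$, it is made with probability
$$\frac{1}{|C(v)|}\,\epsilon^{\,jR+u_v-u_{s_j}}.$$
The rule is local, and the exponent is nonnegative on $\mathcal U_R$. The height of the move is $jR-u_{s_j}$, which is nondecreasing in $j$ because payoffs differ by at most $R$. Every move of $\Gamma_j$ first appears at an index at most $j$, so none is higher than $(v,w)$. Hence the rule is balanced.

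Assume statement 1, and suppose that $\mathcal M$ does not connect $V$. Every $u\in\mathcal U_R$ lies in some cube $[\ell,\ell+R]^V\subseteq\mathcal U_R$. By Lemma 3.3 with $L=0$, the chain $p^\epsilon_u$ is irreducible and has $W(v)=\max u-u_v$. By Lemma 3.1, every move of finite height lies on a cycle of moves that are no higher. Define
$$h(u)=\min_{e\notin\mathcal M}H_u(e).$$
This is finite, because the chain is irreducible and $\mathcal M$ does not connect $V$. We claim that
$$h(u')\le h(u)\quad\text{whenever }u,u'\in\mathcal U_R\text{ differ at a single action }s. \tag{1}$$

Take a move attaining $h(u)$, and a cycle through it whose heights are at most $h(u)$. If all moves of this cycle outside $\mathcal M$ started in sight of $s$, we could append the cycle with landmark $s$ and enlarge $\mathcal M$. So one of them, say $e$, starts at an action that does not see $s$. In particular, that action is not $s$. Then $H_{u'}(e)=H_u(e)\le h(u)$, which proves (1).

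Start from $u=0$ and lower the payoffs by $R$, one action at a time, until all have been lowered. Do this $N$ times. Every vector along the way lies in $\mathcal U_R$, so (1) gives $h(-NR\,\mathbf 1)\le h(0)$. But resistances are nonnegative, so $h(-NR\,\mathbf 1)\ge NR$. This is a contradiction for large $N$. □

### 5.2 Examples

**A one-way detour.** Let $S=C$. Attach to a connected two-way network a new action $b$ with moves $a\to b\to a'$, where $a\ne a'$. By Corollary 4.1, the action set is not surveyable. It is anchored: list the two-way moves first, and then a cycle through the detour with landmark $b$.

**Two tournaments.** Let $V=\mathbb Z_7$ and $S=C$. Suppose first that the moves add $1$, $2$ or $4$. No move is two-way. However, every action of the cycle $s+3\to s+5\to s+6\to s+3$ sees $s$, and these cycles connect $V$. So the action set is anchored.

Suppose instead that the moves add $1$, $2$ or $3$. The actions that see $s$ are $s-3,\dots,s$, and they carry no cycle. So $\mathcal M$ is empty, and no memoryless rule is selective on $\mathcal U_R$.

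**A vehicle.** An action is a cell of the torus $\mathbb Z_N^2$, with $N\ge7$, together with one of the eight compass headings. A move turns by at most $45^\circ$ and then advances one cell in the new heading. The vehicle sees every action whose cell is within distance $\sigma\ge1$ in the maximum norm.

**Proposition 5.1** *The vehicle's action set is anchored if and only if $\sigma\ge2$, and surveyable if and only if $\sigma\ge3$.*

**Proof:** Every turning move lies on an octagon made of eight equal turns, which fits in a $4\times4$ box. Its actions all see an action in a central cell if $\sigma\ge2$, and they see one another if $\sigma\ge3$.

The turning moves connect $V$. Indeed, each of their components contains every heading. Two opposite turns translate an action by a knight's move, and knight's moves generate $\mathbb Z^2$. This proves sufficiency in both cases.

If $\sigma=1$, the first cycle of an anchored sequence would lie in a $3\times3$ box. If $\sigma\le2$, a minimal set $T$ with a $T$-safe move would carry a cycle whose actions see one another. That cycle would also lie in a $3\times3$ box.

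No such cycle exists. A vehicle that enters a corner of the box from inside must leave the box on its next move. With the corners excluded, a vehicle that enters the midpoint of a side must next enter a corner or leave. Only the center remains. □

Thus a memoryless vehicle that knows $R$ must see to the center of its turning circle. One that does not know $R$ must see across the circle, however much finite memory it has.

## 6 A One-Bit Implementation

By Theorem 4.1, finite memory does not help a player who knows nothing about her payoffs. Once $R$ is known, one bit removes every restriction on the moves. We borrow two devices from the payoff-based algorithm of [11]: a binary flag, and departures so rare that they seldom overlap.

The player fixes a home action $o$ and a spanning tree of moves directed away from $o$. Let $D(v)$ be the depth of $v$ in this tree. She also fixes a spanning tree of moves directed toward $o$. The *homing rule* with parameter $m$ is as follows.

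- If her flag is down and she is at $v$, then
  - she moves to each child $w$ of $v$ in the first tree with probability $\epsilon^{\,m+RD(w)+u_v-u_w}/|C(v)|$;
  - if $v\ne o$, she raises the flag with probability $\epsilon^{\,m+RD(v)}/|C(v)|$.
- If her flag is up, she takes one step toward $o$ in the second tree. She lowers the flag on arriving at $o$.

The rule uses only payoff differences within $C(v)$.

**Theorem 6.1** *Consider a potential game in which each player either is standard, or has at most $k$ actions, has payoff vectors in $\mathcal U_R$, and uses the homing rule with $m=3kR$. The stochastically stable states are exactly the potential maximizers with all flags down.*

For the proof, call a state *settled* if all flags are down, and identify it with its action profile. There are three kinds of *basic moves* between settled states:

- a move of a standard player;
- a move to a child;
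- a *jump* from an action $w\ne o$ to $o$, carried out by raising the flag and walking home, with resistance $m+RD(w)$.

The height of a basic move out of $a$ is its resistance minus $\phi(a)$. Write $a\sim_h b$ if $b$ can be reached from $a$ by basic moves of height at most $h$.

**Claim 6.1** *The relation $\sim_h$ is an equivalence relation. If $b$ and $b'$ differ only in the action of one homing player, then $b\sim_h b'$ for $h=m+kR-\phi(b)$.*

**Proof:** A standard move and its reverse have the same height. For a homing player $i$, the move into $w$ from its parent and the jump from $w$ both have height
$$m+RD(w)-\phi(w,b_{-i}).$$
This is nondecreasing along the tree path from $o$ to $w$. So both moves lie on a cycle of basic moves that are no higher, and $\sim_h$ is symmetric. These moves connect player $i$'s action set, and their heights are at most $m+(k-1)R+R-\phi(b)$. □

An *excursion* is a path of the joint chain from a settled state to a settled state, with no settled state in between.

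**Claim 6.2** *If an excursion from $a$ to $a'$ has total resistance $\rho$, then $a\sim_h a'$ for $h=\rho-\phi(a)$.*

**Proof:** An excursion of one step is a basic move of height $h$. Any other excursion begins with the raising of a flag.

Let $j\ge1$ count the flag raisings and the moves to a child. Each has resistance at least $m$ and accounts for at most $k-1$ changes of action. Let $\rho_0$ be the total resistance of the standard moves, so that $\rho\ge jm+\rho_0$. A standard move lowers $\phi$ by at most its resistance, and any other change of action lowers it by at most $R$. Hence every profile $b$ on the excursion satisfies
$$-\phi(b)\le-\phi(a)+\rho_0+j(k-1)R. \tag{2}$$
Recall that the height of a standard move is the larger of the values of $-\phi$ at its ends.

Suppose that $j\ge2$. By (2) and Claim 6.1, consecutive profiles on the excursion are equivalent at the level
$$-\phi(a)+\rho_0+j(k-1)R+m+kR.$$
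This is at most $h$, because $j(k-1)R+kR\le(j+1)kR\le(j-1)m$.

Suppose that $j=1$, and let $i$ be the player who raised her flag. Her jump from $a$ has height at most $h$. After the jump, replay the standard moves of the excursion with player $i$ at $o$. This ends at $a'$. By (2), the profiles visited have $-\phi\le-\phi(a)+\rho_0+kR\le h$. □

**Proof of Theorem 6.1:** The joint chain is irreducible. Put $E=-\phi$ on settled states. For any other state $x$, let $E(x)$ be the minimum of $\rho-\phi(a)$ over all paths from a settled state $a$ to $x$ that meet no further settled state, where $\rho$ is the resistance of the path. Every transition on an excursion from $a$ of resistance $\rho$ then has height at most $\rho-\phi(a)$.

Take any transition $x\to y$, of height $h$. Precede it by a path attaining $E(x)$, which is empty if $x$ is settled. Follow it by steps toward home, which have zero resistance, until all flags are down. The result is an excursion from some $a$ to some $a'$ with $\rho-\phi(a)=h$.

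By Claims 6.1 and 6.2, basic moves of height at most $h$ lead from $a'$ back to $a$. Each is carried out by an excursion whose transitions have height at most $h$. So $x\to y$ lies on a cycle of transitions that are no higher.

By Lemma 3.1, the stochastically stable states are the minimizers of $E$. A state with a raised flag has $E\ge m-\max\phi$. So the minimizers are exactly the settled states that maximize $\phi$. □

## 7 Conclusion

In the information structure of [11], reversibility cannot be weakened, beyond discarding the one-way moves, unless the rule is tuned to the payoffs. With a bound on payoff differences, the exact requirement for a memoryless rule is that the action set be anchored, and one bit of memory removes that requirement. In either case, moves that are not safe must be exponentially rare.

The impossibility results concern regular rules with finitely many internal states that must coexist with binary log-linear learners. They do not cover rules that store real numbers, or schemes that also redesign the rules of the players with two-way moves. Whether these can do better remains open.
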